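# Drawing #SAT in the Plane with Size Õ(n² + L)

Claude

*Autonomous unpublished manuscript*

**Abstract.** The usual reduction from #SAT to planar #SAT replaces every wire crossing by a gadget. We show that most of this cost can be avoided by cancellation. A CNF formula with $n$ variables and length $L$ is represented by a planar ZH-diagram of size $\tilde O(n^2+L)$. Its solutions can be counted in deterministic polynomial time from queries of that size to planar, monotone, bipartite #2SAT of maximum degree three. The bound on diagrams is optimal up to logarithmic factors, for any fixed finite set of labels and $3n\le L\le 2^{n/2}$. Crossing gadgets cannot attain it: for some 3-CNF formulae with $n^2$ clauses, every construction that keeps the clauses and changes only their wiring has size $\Omega(n^{5/2}/\log n)$. Both lower bounds are unconditional. Our reductions use subtraction and are not parsimonious.

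Many hardness proofs in counting complexity pass through a planar formula. Since Lichtenstein [2], such formulae have been obtained by drawing an instance in the plane and repairing its crossings one at a time. Hunt *et al.* [3] developed this method for counting. More recently, Laakkonen, Meichanetzidis and van de Wetering [1] derived a crossing gadget in the ZH-calculus from the decomposition of SWAP into three CNOT gates, and used it as the first step towards highly restricted versions of #2SAT.

For $n$ variables and $m$ clauses, the planar formula in [1] has size $O(n^2m^2)$. Drawing variables as columns and clauses as rows gives $O(nm)$, which is the best earlier general bound we know. The later steps are known to be much cheaper. Bannach *et al.* [7] reduce #SAT to a difference of two restricted #2SAT counts in linear time, and Liu and Chen [6] reach planar cubic graphs using interpolation gadgets of logarithmic size. This leaves planarity as the expensive step. A quadratic loss is expected for sparse formulae because of planar separators, but that argument gives no reason to multiply the number of variables by the number of clauses.

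In this work, we show that the two costs add. Size $\tilde O(n^2+L)$ suffices, where $L$ is the number of literal occurrences. Once $L\ge n^2$, planarity therefore costs only a polylogarithmic factor. We write the formula as a signed sum in which each term inspects only $\tilde O(n)$ clauses, and build one planar circuit that can inspect any such selection. We also prove a nearly matching lower bound for planar diagrams, and a polynomially larger one for the method of [1].

Section 1 fixes notation. Section 2 gives the reductions, and Section 3 extends them to diagrams with phases. The lower bounds are in Section 4. Section 5 lists what remains open, and the passage to restricted #2SAT is in the appendix.

## 1 Preliminaries

### 1.1 Counting reductions

Throughout, $\phi$ is a CNF formula with $n$ variables, $m\ge1$ nonempty clauses and *length* $L$, the total number of literal occurrences. We identify $\phi$ with its indicator function and write $\#\phi=\sum_x\phi(x)$. The notation $\tilde O(f)$ means $O(f\log^c f)$ for a constant $c$.

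We use the prefixes of [1]:

- **PL:** the variable–clause incidence graph is planar.
- **MON:** all literals have the same sign.
- **BI:** the graph joining variables that share a clause is bipartite.
- **3DEG:** no variable is in more than three clauses.

A *Cook reduction* is a deterministic polynomial-time oracle algorithm. A randomised reduction is *zero-error* if it never answers incorrectly and gives up with probability at most $1/2$.

### 1.2 The ZH-calculus

We need only the tensor semantics of the ZH-calculus [4]. Every wire carries a bit, and internal wires are summed over. A *Z-spider* has value 1 if its legs agree and 0 otherwise. An *H-box* labelled $a$ has value $a$ if all its legs are 1, and value 1 otherwise. We also allow NOT gates. Each of these generators is a sum of two product tensors.

The *size* of a diagram is its number of generators and wires. Each open wire ends in a vertex of degree one, called a *terminal*. A diagram is *planar* if the resulting graph is planar. Terminals need not share a face.

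Following [5], a formula is drawn with a Z-spider for each variable, a zero-labelled H-box for each clause, and a NOT gate on each positive occurrence. This preserves planarity. Attaching an open wire to every variable gives the tensor $\phi(x)$. A diagram *represents* $\phi$ if its tensor is a nonzero multiple of this one.

### 1.3 Crossings and dispersers

The construction uses two known results.

**Lemma 1** ([2, 3]; see also [1, Lemma 1]). Suppose a 3-CNF formula of length $N$ is drawn with $c$ crossings. In polynomial time one can construct a planar 3-CNF formula of length $O(N+c)$, on a superset of the variables, whose solutions restrict bijectively to those of the original.

**Lemma 2** (Ta-Shma, Umans and Zuckerman [14]). There is a positive integer-valued polynomial $\Delta=\Delta(\ell)$ with the following property. For each power of two $K\le2^\ell$, there is a bipartite graph $G_K$ with left side $\{0,1\}^\ell$, left degree at most $\Delta$, and between $K/\Delta$ and $K\Delta$ right vertices, such that the neighbourhood of any $K$ left vertices contains at least half of the right side. The neighbours of a left vertex are computable in time polynomial in $\ell$.

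## 2 Reductions from #SAT

Table 1 compares our constructions with the lower bounds of Section 4.

| Measure | Upper bound | Lower bound |
|---|---|---|
| Size of a planar diagram representing $\phi$ | $\tilde O(n^2+L)$ | $\Omega(n^2+L)$ for finitely many labels and $3n\le L\le2^{n/2}$ |
| Size with crossing gadgets, for 3-CNF with $m=n^2$ | $O(n^3)$, known | $\Omega(n^{5/2}/\log n)$ |
| Longest query of a Cook reduction | $\tilde O(n^2+L)$ | Not $O(n^{2-\varepsilon})+\tilde O(L)$, unless #3SAT is solvable in time $2^{O(L^{1-\varepsilon/2})}$ |
| Total query length of a zero-error reduction | $\tilde O(n^2+L)$ | Not $n^{O(1)}L^{1-\varepsilon}$, unless $\mathbf{coNP}\subseteq\mathbf{NP}/\mathrm{poly}$ |

*Table 1: The worst-case cost of planarity. The new upper bounds are in Theorem 1, and the lower bounds are Theorems 3–5.*

### 2.1 Products of forms → #PL-3SAT

We first need to evaluate any $d$ clauses without storing the formula $d$ times. As with the batch codes of Ishai *et al.* [11], we store each clause in a few places and serve one request from each place. Requests are assigned by a variant of the greedy online matching argument of [12, 13].

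**Lemma 3.** For all $\ell,d\ge1$ one can construct sets $N_1,\dots,N_t\subseteq\{0,1\}^\ell$, with $t\le4\Delta^2d$, such that:

1. Each string lies in at most $2\Delta^2(\ell+1)$ sets, and each set has a membership circuit of size polynomial in $\ell$.
2. Start with any $J\subseteq\{0,1\}^\ell$ of size at most $d$. For $r=1,\dots,t$, delete from $J$ an arbitrary element of $J\cap N_r$, if there is one. Then $J$ ends up empty.

*Proof.* Take the powers of two $K\le\min(d,2^\ell)$ in decreasing order. For each $K$, list the neighbourhoods of the right vertices of $G_K$, and repeat this list $2\Delta$ times. The bound on $t$ and the first property follow from Lemma 2.

For the second, suppose $|J|<2K$ when the phase for $K$ starts, as holds in the first phase. Assume that at least $K$ elements survive the phase. In each repetition, at least $K/(2\Delta)$ sets contain a survivor, and each such set causes a deletion. So at least $K$ elements are deleted, contradicting $|J|<2K$. Thus $|J|<K$ after the phase. The last phase has $K=1$. ∎

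Let $T_1,\dots,T_m$ be nonempty conjunctions of literals in $x_1,\dots,x_n$, of total length $L$. Put $\ell=\lceil\log_2m\rceil+1$, and identify $\{0,\dots,2^\ell-1\}$ with $\{0,1\}^\ell$. Set $T_j=1$ for $j=0$ and for $j>m$.

**Definition 1.** A *simple form* is a function $f(x)=\sum_jw(j)T_j(x)$, where $w:\{0,1\}^\ell\to\{-1,0,1\}$ is given by a circuit whose size is bounded by a fixed polynomial in $\ell$.

**Lemma 4.** Given a product $P=f_1\cdots f_d$ of simple forms, one can construct in polynomial time:

1. a planar ZH-diagram with labels $0,-1$ and tensor $P(x)$;
2. a planar 3-CNF formula $\psi$ with $\#\psi=2^{n+d\ell}+\sum_xP(x)$.

Both have size $\tilde O(d(n+d)+L)$.

*Proof.* Let $w_s$ give the coefficients of $f_s$. Then $P(x)$ is the sum, over all $j_1,\dots,j_d$, of
$$W(x,j_1,\dots,j_d)=\prod_{s=1}^d w_s(j_s)T_{j_s}(x)\in\{-1,0,1\}.$$

Take the sets from Lemma 3. We compute $W$ on a grid with rows $0,\dots,t$ and $d+n+1$ columns, in which data moves down and to the right. Column $s\le d$ carries $j_s$ and a flag, initially *pending*. Column $d+i$ carries $x_i$. The last column multiplies together the outputs of the rows.

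Row 0 accumulates and outputs $\prod_sw_s(j_s)$. Each row $r\ge1$ carries a register $u$, initially empty, and an output bit, initially 1. It acts as follows.

1. At column $s\le d$, it sets $u=j_s$ if $u$ is empty, the column is pending, and $j_s\in N_r$. Afterwards it clears the flag of the column if $u=j_s$.
2. At column $d+i$, it makes one test for each $j\in N_r$ and each literal of $T_j$ on $x_i$. The test sets the output bit to 0 if $u=j$ and the literal is false.

The row outputs $T_u(x)$ if its register was filled, and 1 otherwise. Let $J$ be the set of indices carried by pending columns. If $J\cap N_r$ is nonempty, row $r$ loads one of its elements and clears all pending columns carrying that element. By Lemma 3, every $j_s$ is loaded in some row, and no other index is ever loaded. Since each $T_j$ takes only the values 0 and 1, the circuit outputs $W$.

Use one block of gates for each grid point. Place the tests of step 2 in further blocks along the horizontal edge leaving that point, passing a copy of $x_i$ through them. The blocks form a subdivided grid, and their number is at most
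$$(t+1)(d+n+1)+2\Delta^2(\ell+1)L.$$
Each block has $\operatorname{poly}(\ell)$ gates, and neighbouring blocks are joined by $O(\ell)$ parallel wires. Encode each gate by the usual clauses of width at most three, which determine its output uniquely. Drawing each block in its own disc creates $\operatorname{poly}(\ell)$ crossings per block. We finish in one of two ways.

1. Require $W\ne0$, apply Lemma 1, and translate to a ZH-diagram. Attach an open wire to each $x_i$, and a one-legged H-box labelled $-1$ to the variable indicating $W=-1$. These pendant additions preserve planarity, and the tensor is $\sum_{j_1,\dots,j_d}W=P(x)$.
2. Add an input bit $b$, and require that either $W=1$ or $W=b=0$. Exactly $1+W$ values of $b$ are accepted. Apply Lemma 1 to obtain $\psi$. Summing $1+W$ over the other $n+d\ell$ input bits gives the stated count. ∎

### 2.2 #SAT → #PL-3SAT

Now let $T_j(x)$ indicate that clause $j$ of $\phi$ is violated, and put $v(x)=\sum_{j=1}^mT_j(x)$. The identity $\phi=\prod_{j=1}^m(1-T_j)$ has too many factors for Lemma 4 to help. We replace it by the probabilistic polynomial of Beigel, Reingold and Spielman [9] and Tarui [10], which rests on Valiant–Vazirani isolation [8]. We then show that the planar oracle can itself remove the randomness, without needing larger queries.

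**Definition 2.** Identify the indices with the field $\mathbb F_{2^\ell}$. For $1\le i\le\ell$, a *bucket of level $i$* is a set
$$B=\{j\in\{1,\dots,m\}:\ \alpha j+\beta\text{ begins with }i\text{ zeros}\},\qquad\alpha,\beta\in\mathbb F_{2^\ell}.$$
Its form is $f_B=1-\sum_{j\in B}T_j$.

Both $f_B$ and $v$ are simple forms, and $f_B(x)=1$ whenever $x$ satisfies $\phi$. For uniform $\alpha,\beta$, the events $j\in B$ are pairwise independent, each with probability $p=2^{-i}$. Writing $v=v(x)$, we obtain
$$\mathbb E\,f_B(x)^2=1-pv+p^2v(v-1)\le1-pv(1-pv).\tag{1}$$

**Lemma 5.** Choose $8n$ independent random buckets of each level, and let $P$ be the product of their forms. With probability at least $1-2^{-n}$, we have $P(x)=\phi(x)$ for all $x$.

*Proof.* Suppose $v(x)\ge1$. Since $m\le2^{\ell-1}$, some level has $1/4<pv(x)\le1/2$. As $f_B(x)$ is an integer, (1) gives $\Pr[f_B(x)\ne0]\le13/16$ at that level. Hence $\Pr[P(x)\ne0]\le(13/16)^{8n}<4^{-n}$. Take a union bound over $x$. ∎

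**Lemma 6.** A product of $O((n+\log^2L)\ell)$ bucket forms equal to $\phi$ can be found in deterministic polynomial time, using #PL-3SAT queries of length $\tilde O(n^2+L)$.

*Proof.* Let $h$ be the least positive integer with $2^h\ge2^n(14h+2)^\ell$, so that $h=O(n+\log^2L)$. Put $R=14h$ and $\gamma=9/10$. Starting from $P=1$, we multiply in $R$ bucket forms at each level $i=\ell,\dots,1$. At the start of level $i$ we maintain:

- (a) $P(x)=0$ whenever $v(x)>2^{i-1}$;
- (b) $\sum_xP(x)^2\le2^n(R+2)^{\ell-i}$.

Both hold initially. At level $i$, let $p=2^{-i}$ and define
$$g(x)=(8p\,v(x))^h,\qquad\Phi_r(P)=\sum_xP(x)^2\bigl(1+r+\gamma^rg(x)\bigr).$$
We claim that, for $r\ge1$ and any $P$ satisfying (a),
$$\mathbb E_B\,\Phi_{r-1}(Pf_B)\le\Phi_r(P).\tag{2}$$
By (a), only assignments with $pv\le1/2$ contribute. For these it suffices to prove
$$\mathbb E[f_B^2]\,(r+\gamma^{r-1}g)\le1+r+\gamma^rg.$$
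If $pv\le1/8$, this holds because $g\le1$ and $\mathbb E f_B^2\le1$. If $1/8<pv\le1/2$, it holds because (1) gives $\mathbb E f_B^2\le57/64<\gamma$. This proves (2).

For $r=R,\dots,1$, try all $4^\ell\le16m^2$ pairs $(\alpha,\beta)$, and multiply $P$ by the form that minimises $\Phi_{r-1}(Pf_B)$. This preserves (a). Let $P$ and $P'$ denote the products before and after the level. On the support of $P$ we have $\gamma^Rg\le(4\gamma^{14})^h\le1$. So (2) yields
$$\sum_xP'(x)^2(1+g(x))\le\Phi_R(P)\le(R+2)\sum_xP(x)^2\le2^n(R+2)^{\ell-i+1}\le2^h.$$
This gives (b) for the next level. If $v(x)>2^{i-2}$ then $g(x)>2^h$, so the integer $P'(x)$ must vanish. This gives (a). After level 1, the product vanishes whenever $v(x)>1/2$, and therefore equals $\phi$.

Finally, each value of the potential is a known rational combination of $\sum_x(Pf_B)^2$ and $\sum_x(Pf_B)^2v^h$. Both summands are products of at most $2R\ell+h$ simple forms. By Lemma 4, each sum takes one query of length $\tilde O(n^2+L)$. ∎

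**Theorem 1.** For CNF formulae $\phi$ with $n$ variables and length $L$:

1. There is a planar ZH-diagram of size $\tilde O(n^2+L)$, with labels $0,-1$, whose tensor is $\phi$.
2. In randomised polynomial time one can construct an integer $a$ and a planar 3-CNF formula $\psi$ of length $\tilde O(n^2+L)$ such that $\#\phi=\#\psi-2^a$ with probability at least $1-2^{-n}$. A second query of that length makes the reduction zero-error.
3. There is a Cook reduction from #SAT to #PL-3SAT whose queries have length $\tilde O(n^2+L)$.

*Proof.*

1. Apply Lemma 4(1) to a successful product from Lemma 5.
2. Apply Lemma 4(2) to the random product $P$. Use the second query to compute $\sum_xP(x)^2v(x)$. This is zero exactly when $P=\phi$, so give up if it is nonzero.
3. Find $P$ by Lemma 6, and compute $\sum_xP(x)$ by Lemma 4. ∎

### 2.3 Other reductions

The remaining restrictions considered in [1] cost only one more logarithm. Lemma 8 in Appendix A shows this using the interpolation technique of Liu and Chen [6].

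**Corollary 1.** There is a Cook reduction from #SAT to #MON-BI-PL-3DEG-2SAT whose queries have length $\tilde O(n^2+L)$.

*Proof.* Answer each query of Theorem 1(3) by Lemma 8. ∎

## 3 Evaluating Scalar ZH-Diagrams

In [1], diagrams whose phases are multiples of $\pi/2^k$ are evaluated with a #SAT oracle. For diagrams in the following form, the queries can be made planar at the same cost as above.

**Definition 3.** A scalar diagram is in *hypergraph form* if it consists of Z-spiders and H-boxes, and every connection joins an H-box to a Z-spider, directly or through a NOT gate.

**Theorem 2.** Fix $k\ge0$ and put $\omega=e^{i\pi/2^k}$. Let $D$ be a diagram in hypergraph form with $n$ spiders and $L$ connections, whose labels are zero or powers of $\omega$. Then $D$ can be evaluated exactly by a Cook reduction to #PL-3SAT with queries of length $\tilde O(n^2+L)$.

*Proof.* Boxes without legs are known scalars and can be removed. Replace each box labelled $\omega^a$, where $0\le a<2^{k+1}$, by $a$ boxes labelled $\omega$ with the same neighbours. Then
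$$D=\sum_x\phi(x)\,\omega^{u(x)},$$
where $\phi$ comes from the zero-labelled boxes, and $u(x)$ counts the $\omega$-labelled boxes whose legs are all 1. Write $\phi$ as a product $P$ by Lemma 6, taking $P=1$ if there are no clauses. Append the conjunctions of the $\omega$-labelled boxes to the list of the $T_j$. The factors of $P$ remain simple forms, and $u$ is one too.

In $\mathbb Z[\omega]$ we have $(\omega-1)^{2^k}\equiv\omega^{2^k}+1=0\pmod2$. With $E=2^k(n+2)$, the binomial theorem therefore gives
$$D\equiv\sum_{a<E}(\omega-1)^a\sum_xP(x)\binom{u(x)}a\pmod{2^{n+2}}.$$
The inner sums are rational combinations of the numbers $\sum_xP(x)u(x)^b$ with $b<E$. Lemma 4 computes these exactly, using queries of the required length. In the integral basis $1,\omega,\dots,\omega^{2^k-1}$, each coefficient of $D$ has absolute value at most $2^n$, so it is determined by its residue. ∎

For example, consider an IQP circuit on $n$ qubits with $m$ gates from T, controlled-S and CCZ. Each of its amplitudes is $2^{-n}$ times such a diagram, and so reduces to planar counting instances of size $\tilde O(n^2+m)$.

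## 4 Lower Bounds

We use the weighted separator theorem of Lipton and Tarjan [15]. From a planar graph with $S$ vertices and nonnegative vertex weights, one can delete at most $\sqrt{8S}$ vertices so that the rest falls into two mutually nonadjacent parts, each with at most two thirds of the total weight. The *rank* of a tensor across a partition of its indices is its rank as a matrix with rows indexed by one side and columns by the other.

### 4.1 Planar diagrams

Separators are a classical source of quadratic bounds for planar circuits [16]. We apply them to expander formulae, which Bova *et al.* [17] used in knowledge compilation, and add a counting argument.

**Lemma 7.** Let $X$ be a set of vertices of a diagram. Partition the terminals into two sides so that, after deleting $X$, no component contains terminals from both. Then the rank across this partition is at most $2^{|X|}$.

*Proof.* Expand every vertex of $X$ as a sum of two product tensors, treating a terminal as a two-legged Z-spider. Each of the $2^{|X|}$ resulting terms factors across the partition. ∎

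**Theorem 3.** Fix a finite set of labels. For all sufficiently large $n$ and all $3n\le L\le2^{n/2}$, there is a monotone formula on $n$ variables, of length at most $L$, such that every planar diagram representing it has size $\Omega(n^2+L)$.

*Proof.* First suppose $L\le n^2$. Take a cubic expander on $n'=2\lfloor n/2\rfloor$ of the variables, with a clause $\neg x\vee\neg y$ for each edge. This formula has length at most $3n$. In a planar diagram of size $S$ representing it, give these $n'$ terminals weight one. The separator theorem gives a set $X$ of size $O(\sqrt S)$. Distributing the terminals in $X$ suitably gives a partition as in Lemma 7, with at least $\lfloor n'/3\rfloor$ expander vertices on each side.

By expansion, $\Omega(n)$ edges cross this partition. Since the degree is bounded, they contain an induced matching with $\mu=\Omega(n)$ edges. Setting all other variables to zero leaves the submatrix
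$$\begin{pmatrix}1&1\\1&0\end{pmatrix}^{\otimes\mu},$$
which has rank $2^\mu$. Hence $|X|\ge\mu$ and $S=\Omega(n^2)$.

Now suppose $L>n^2$. Put $w=\lfloor n/2\rfloor$ and $m=\lfloor L/w\rfloor$. Different sets of $m$ negative clauses of width $w$ define different functions, because the clauses correspond to the minimal falsifying assignments. The number of these functions is at least
$$\left(\tbinom nw/m\right)^m\ge\left(2^{n/2}/(n+1)\right)^m=2^{\Omega(L)}.$$
There are $2^{O(S)}$ unlabelled planar graphs of size $O(S)$ [18], and subdividing wires takes care of loops and parallel edges. Choosing generators and naming terminals thus gives $2^{O(S+n\log n)}$ diagrams of size at most $S$. Each represents at most one of our functions, so some function requires $S=\Omega(L)$. ∎

### 4.2 Crossing gadgets

The constructions of [1, 2, 3] keep the clauses and modify only the network that delivers values to them. We next bound every construction of this kind, whatever its drawing or gadgets.

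**Definition 4.** The *wiring tensor* of $\phi$ is obtained from its standard diagram, with an open wire on each variable, by deleting the clause boxes and leaving their wires open. A *rewiring* of $\phi$ is any diagram for a nonzero multiple of this tensor, with the clause boxes reattached. Arbitrary complex labels are allowed.

**Theorem 4.** Fix $k\ge3$. For sufficiently large $n$ and $2n\lceil\log_2n\rceil\le m\le\binom nk$, there is a monotone formula with $n$ variables and $m$ distinct clauses of width $k$ whose planar rewirings all have size
$$\Omega\!\left(\frac m{\log n}\left(\frac{n^k}m\right)^{1/(k-1)}\right).$$

*Proof.* Put $\kappa=\lceil\log_2n\rceil$ and $s=(n^k/m)^{1/(k-1)}$. Choose $m$ distinct $k$-sets uniformly as the clauses. For $1\le u\le s$, a fixed set of $u$ variables contains at least $\kappa u$ clauses with probability at most
$$\binom{\binom uk}{\kappa u}\left(\frac m{\binom nk}\right)^{\kappa u}\le\left(\frac{e\,m\,u^{k-1}}{\kappa\,n^k}\right)^{\kappa u}\le(e/\kappa)^{\kappa u}.$$
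For large $n$ we have $\sum_{u\ge1}n^u(e/\kappa)^{\kappa u}<1$, so we can fix a formula with no such set. In this formula, every set $J$ of at most $\kappa s$ clauses involves at least $|J|/\kappa$ variables.

Take a planar rewiring of size $S$. A sum of two product tensors can be written as a chain of tensors of degree at most three, joined by Boolean wires. Do this to every generator except the clause boxes. We obtain a planar network with $O(S)$ vertices and maximum degree at most $k$.

Give each clause box weight one, and separate recursively until every piece has weight at most $\kappa s$. For each integer $a\ge0$, the pieces in the recursion with weight in $\bigl(\kappa s(3/2)^a,\ \kappa s(3/2)^{a+1}\bigr]$ are disjoint. There are at most $(2/3)^am/(\kappa s)$ of them. Applying Cauchy–Schwarz to their separators and summing over $a$, the set $X$ of all deleted vertices satisfies
$$|X|=O\!\left(\sqrt{Sm/(\kappa s)}\right).\tag{3}$$

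Consider a remaining component $K$. Suppose it contains the clause boxes $J_K$ and $n_K$ terminals, and that $b_K$ wires leave it. Partition the indices of the wiring tensor by placing those of $J_K$ and of these terminals on one side. Cutting the outgoing wires shows that the rank is at most $2^{b_K}$.

On the other hand, up to NOT gates, the wiring tensor is a tensor product of one Z-spider per variable. Each variable involved in $J_K$ whose terminal lies outside $K$ contributes a factor of two to the rank. Therefore $b_K\ge|J_K|/\kappa-n_K$. Summing over components gives
$$k|X|\ge\sum_Kb_K\ge\frac{m-|X|}\kappa-n\ge\frac m{2\kappa}-|X|.$$
Thus $|X|=\Omega(m/\kappa)$, and (3) gives $S=\Omega(ms/\kappa)$. ∎

**Corollary 2.** For each fixed $k\ge3$, there are $k$-CNF formulae with $n^2$ clauses that have planar diagrams of size $\tilde O(n^2)$, but whose planar rewirings have size $\Omega(n^{3-1/(k-1)}/\log n)$.

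*Proof.* Take $m=n^2$ in Theorems 1(1) and 4. ∎

### 4.3 Arbitrary reductions

A counting reduction need not preserve the function $\phi(x)$, so here our bounds are conditional. They follow directly from known results. We avoid the counting exponential-time hypothesis, whose refutation has been announced in [21]. The speed-up in part 1 below would lower the power in the exponent, which is the kind excluded by the weaker hypotheses studied in [22].

**Theorem 5.** Let $0<\varepsilon<1$.

1. If there is a Cook reduction from #3SAT to #PL-SAT with queries of length $O(n^{2-\varepsilon})+\tilde O(L)$, then #3SAT can be solved in time $2^{O(L^{1-\varepsilon/2})}$.
2. If there is a zero-error polynomial-time reduction from #SAT to #PL-SAT with total query length $n^{O(1)}L^{1-\varepsilon}$, then $\mathbf{coNP}\subseteq\mathbf{NP}/\mathrm{poly}$.

*Proof.*

1. Remove unused variables, so that $n\le L$ and the queries have length $N=O(L^{2-\varepsilon})$. Their incidence graphs have treewidth $O(\sqrt N)$, so each query can be answered in time $2^{O(\sqrt N)}$ [15, 20].
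2. Dell and van Melkebeek [19] prove the stated inclusion if, for some $k\ge3$ and $\delta>0$, a polynomial-time player can decide $k$SAT while sending $O(n^{k-\delta})$ bits to an unbounded oracle. This holds even if the player is co-nondeterministic. After removing duplicates, a $k$-CNF formula has length $O(n^k)$. For a large enough constant $k$, the assumed reduction therefore sends $O(n^{k-1})$ bits. Guess its random choices, and reject exactly when it outputs zero. This is such a protocol. ∎

## 5 Conclusion

With finitely many labels, including $0$ and $-1$, the worst-case size of a planar ZH-diagram for a formula is $n^2+L$ up to logarithmic factors, throughout the range $3n\le L\le2^{n/2}$. The same upper bound holds for Cook reductions to the most restricted version of #2SAT in [1]. Improving the crossing gadget cannot achieve this bound.

Three questions remain. We have not optimised the logarithmic factors. Our reductions use cancellation, and we do not know whether a parsimonious reduction, or even one preserving only satisfiability, can be as small. Finally, Theorem 5(2) concerns total query length, so it does not exclude a reduction making many queries that are each much shorter than $L$.

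## A #PL-3SAT → #MON-BI-PL-3DEG-2SAT

The target problem amounts to counting independent sets in planar bipartite graphs of maximum degree three, with one negative clause for each edge. Its hardness is known [23]. Since we need a size bound under all the restrictions at once, we give a proof using logarithmic interpolation gadgets in the manner of [6].

**Lemma 8.** There is a Cook reduction from #PL-3SAT to #MON-BI-PL-3DEG-2SAT that makes $O(N)$ queries of length $O(N\log N)$ on inputs of length $N$.

*Proof.* For a graph with vertex weights, let $Z$ be the sum, over independent sets, of the product of the weights in the set. We may assume that no clause of the input $\psi$ contains a variable twice.

Take the incidence graph, with weight 1 on variables and $-1$ on clauses. Summing over the state of a clause vertex gives zero if none of its neighbours is chosen, and one otherwise. For each negative occurrence of $x$, subdivide its edge by a vertex $x'$ of weight 1, and add a vertex of weight $-1$ adjacent to $x$ and $x'$. This enforces $x'=\neg x$. The resulting graph is planar, has size $O(N)$, and satisfies $Z=\#\psi$.

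Next, let
$$A=\begin{pmatrix}1&1\\1&0\end{pmatrix},\qquad\sigma=\begin{pmatrix}1&0\\0&-1\end{pmatrix}$$
be the matrices of an edge and of a vertex of weight $-1$. Direct multiplication gives $A\sigma A\sigma A=-\sigma$. Hence a path of six edges with inner weights $(-1,-1,1,-1,-1)$ has matrix $I$. A path of nine edges with inner weights $(-1,-1,-1,-1,-1,1,-1,-1)$ has matrix $-I$.

Replace each vertex $u$ of degree $\delta$ by copies $u_0,\dots,u_\delta$. Give $u_0$ the weight of $u$. Give the other copies weight 1 and one old edge each, in cyclic order. The old edges now form a matching, so we can two-colour the copies with every old edge bichromatic. Join consecutive copies by the six-edge path if their colours agree, and by the nine-edge path otherwise.

The new graph is planar and bipartite, with size $O(N)$ and maximum degree three. Its value $Z$ has changed by a known sign. Each of its $q=O(N)$ vertices of weight $-1$ has degree at most two.

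Replacing the weight $-1$ by $\lambda$ gives a polynomial $Z(\lambda)$ of degree at most $q$. Suppose a rooted tree has $c$ independent sets, of which a fraction $\rho$ avoid the root. Join the root of a fresh copy of this tree to each of the $q$ vertices, and drop all weights. The resulting graph has $c^qZ(\rho)$ independent sets.

It remains to find $q+1$ small trees with distinct values of $\rho$. Start from a single edge rooted at one end, for which $\rho=2/3$. Adding a new root adjacent to the old one changes $\rho$ to $1/(1+\rho)$. If the new root also receives a leaf, the value is $2/(2+\rho)$ instead. These maps send $(1/2,1)$ injectively into the disjoint intervals $(1/2,2/3)$ and $(2/3,4/5)$. So the sequences of $\lceil\log_2(q+1)\rceil$ operations all give different values.

These trees have size $O(\log N)$, maximum degree three, and root degree at most two. Attaching them therefore preserves all the restrictions. Interpolating from $q+1$ queries gives $Z(-1)$, and hence $\#\psi$. ∎
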